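# Unsupervised Transfer Classification without Auxiliary Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unsupervised transfer classification builds a model for an unlabeled target class from labeled auxiliary classes, together with class priors and pairwise co-occurrences. We ask whether the auxiliary classes need to be labeled at all. For logistic (maximum entropy) classes that are independent given the features, they do not. For every feature distribution on $\mathbb R^d$ satisfying the strong density assumption, unlabeled data and class information determine almost every collection of $6d+2$ or more classifiers, up to the affine symmetries of the distribution. For an open and dense set of distributions we find the exact threshold: $L$ labeled classes and $M\ge2$ unlabeled classes suffice if and only if $2L+M\ge 2d+2$. An unlabeled class is therefore worth half of a labeled one. We also show that a moment matching estimator converges at the parametric rate.

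**Categories and Subject Descriptors:** I.5 [Pattern Recognition]: Models

**General Terms:** Theory

**Keywords:** Transfer Classification, Class Co-occurrence, Identifiability, Rigidity

## 1. INTRODUCTION

Unsupervised transfer classification was introduced by Yang et al. [21] to handle a class for which no labeled example exists. It relies on two kinds of side information:

- examples labeled with other classes, the *auxiliary classes*, and
- the *class information*, which consists of priors and pairwise co-occurrence probabilities.

The two differ greatly in cost. In [21], class information is read from the hit counts of a web site, whereas auxiliary labels require annotating the documents themselves. Hit counts are just as easy to collect for a pair of classes of which neither is labeled. This suggests replacing labeled auxiliary classes by unlabeled ones.

Each unlabeled class brings new unknowns, but the number of co-occurrences grows quadratically. The main obstacle is hidden invariance. If class probabilities were linear in the whitened features, rotating all classifiers together would preserve the class information, whatever the feature distribution. We show that logistic models have no invariance other than the symmetries of the data. Our results are the following.

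- We determine all local transformations of classifiers that preserve class information.
- We prove that $O(d)$ classes are identified without any label, up to those symmetries.
- We find the exact exchange rate between labeled and unlabeled classes for typical distributions.
- We prove consistency of an estimator that uses no labeled example.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

## 2. RELATED WORK

**Transfer from Class Information** The consistency theorem of [21] assumes that each auxiliary label is independent of the features given the target label. Mensink et al. [15] combine trained classifiers using co-occurrence weights. Both need labeled auxiliary classes. We remove that need under a different independence assumption.

**Learning without Labels** Classifiers can be trained from samples with different known class proportions [14], from Gaussian class-conditional scores [5], or from three independent views and a seed model [17]. Our estimator follows the idea of matching output statistics, used for sequences in [7, 13]. Unlinked linear regression poses a similar identifiability question, with the whole response distribution observed. The positive results surveyed in [4] mainly concern independent features. We observe only binary pairwise margins and allow dependent features.

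**Latent Factor Models** Our model has the form of the multidimensional logistic item response model [16], with the latent distribution supplied by unlabeled data. Cui and Xu [9] show that exact identifiability fails for almost every parameter when that distribution is essentially unrestricted. In linear factor analysis, $2d+1$ generic variables determine the loadings up to an arbitrary orthogonal transformation [1].

**Graph Rigidity** We borrow the use of generic Jacobians from [2]. Theorem 2 is modeled on Tanigawa's theorem that vertex-redundant rigidity implies global rigidity [18]. Appendix D adapts Whiteley's assignment of edges to vertices [20] and Hendrickson's degree argument [11]. Cruickshank et al. [8] treat general polynomial measurements. Our measurement is analytic and depends on an arbitrary distribution, so both its symmetries and the rigidity of the complete graph have to be established.

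## 3. TRANSFER WITHOUT AUXILIARY LABELS

We first define the problem and describe the maps that preserve class information. We then count the classes needed, analyze an estimator, and discuss limitations.

### 3.1 Problem Definition

Let the feature vector $X\in\mathbb R^d$ have distribution $P$. Put $D=d+1$, $Z=(1,X)$ and $z=(1,x)$, and let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^D$. A parameter $\theta=(b,w)$, with intercept $b$ and *slope* $w$, defines
$$s_\theta(x)=\sigma(\theta\cdot z),\qquad \sigma(t)=1/(1+e^{-t}).$$
This is the form of prediction function produced by the maximum entropy model of [21]. Two assumptions hold throughout.

ASSUMPTION 1 (**C1**). *Each class $i$ satisfies $\Pr(Y^i=1\mid X)=s_{\theta_i}(X)$, and any two labels are independent given $X$.*

ASSUMPTION 2 (**C2**). *$P$ has a density $\rho$ and bounded support.*

With $\langle\cdot,\cdot\rangle$ the inner product of $L^2(P)$, the prior of a class and the co-occurrence probability of two classes are
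$$p(\theta)=\langle s_\theta,1\rangle,\qquad k(\theta,\eta)=\langle s_\theta,s_\eta\rangle .$$

There are $L\ge0$ labeled classes, whose parameters are known. There are $M$ unlabeled classes $\Theta=(\theta_1,\dots,\theta_M)$, one of which is the target. The learner knows $P$ and the class information $F(\Theta)$. This vector lists the $M$ priors and the $LM+\binom M2$ co-occurrences that involve an unlabeled class. The diagonal values $k(\theta_i,\theta_i)$ are not observed.

The affine bijections that preserve $P$ act on parameters through the group
$$G=\{A\in GL_D(\mathbb R): A^\top Z\text{ has the same distribution as }Z\}.$$
Its elements fix $e_0$ and preserve $p$ and $k$, so class information alone cannot distinguish $\Theta$ from $A\Theta$. The group is closed and preserves the positive definite form $\mathrm E(\theta\cdot Z)^2$. It is therefore a compact Lie group.

We call $(L,M)$ **identifiable** if, for Lebesgue almost every choice of the $L+M$ parameters, every $\Theta'$ with $F(\Theta')=F(\Theta)$ lies in the orbit $G\Theta$. The competitor $\Theta'$ is unrestricted.

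### 3.2 Maps that Preserve Class Information

The first theorem rules out hidden invariances, including nonlinear ones that act differently on different classes.

THEOREM 1. **Rigidity of Co-occurrence** *Let $U_1,U_2\subset\mathbb R^D$ be nonempty, connected and open. Let $\phi_i$ be an analytic diffeomorphism of $U_i$ onto an open subset of $\mathbb R^D$. Suppose that $p\circ\phi_i=p$ for $i=1,2$, and*
$$k(\phi_1(\theta),\phi_2(\eta))=k(\theta,\eta)\qquad(\theta\in U_1,\ \eta\in U_2).\tag{1}$$
*Then $\phi_1$ and $\phi_2$ are restrictions of the same $A\in G$.*

Appendix A gives the proof. Its main step shows that analytic continuation of $\phi_i$ cannot send a logistic classifier to a hard threshold.

A *flex* of $\Theta$ is a vector in the kernel of the Jacobian of $F$ at $\Theta$. Let $\nu(L,M)$ be the smallest dimension of this kernel over all choices of the $L+M$ parameters. The next theorem reduces global uniqueness to the rank of a single matrix.

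THEOREM 2. *Assume that $L=0$ or $G=\{I\}$. If $M\ge2$, $L+M\ge d+2$ and $\nu(L,M-1)=\dim G$, then $(L,M)$ is identifiable.*

This is proved in Appendix B.

### 3.3 The Number of Classes Needed

Our linear bound uses the strong density assumption of classification theory [3]. It holds, for example, for any density bounded above and away from zero on a convex body.

ASSUMPTION 3 (**C3**). *There are a compact set $S$ and $c>0$ such that $\rho=0$ off $S$, $c\le\rho\le1/c$ on $S$, and $\mathrm{vol}(S\cap\mathrm{Ball}(x,r))\ge cr^d$ for $x\in S$ and $0<r\le1$.*

THEOREM 3. **No Labels Are Needed** *$(0,M)$ is identifiable if (a) $M\ge\binom{d+2}2+1$, or (b) **C3** holds and $M\ge6d+2$.*

Appendix C gives the proof. The order $d$ in (b) is optimal for every $P$. Indeed, for $M\le d$, a generic level set of $F$ has dimension at least $dM-\binom M2$. An orbit has dimension at most $dM-\binom{M+1}2$, because $G$ preserves the priors and all the covariances $\mathrm{Cov}(\theta_i\cdot Z,\theta_j\cdot Z)$.

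For typical distributions the threshold can be found exactly.

THEOREM 4. **Exchange Rate** *Consider the distributions with a density on a fixed bounded set of positive volume, under the total variation metric. For an open and dense set of them, $G=\{I\}$ and, for all $L\ge0$ and $M\ge2$,*
$$(L,M)\text{ is identifiable}\iff 2L+M\ge2d+2 .$$

This is proved in Appendix D. In particular, $2d+2$ unlabeled classes then determine one another with no remaining ambiguity.

### 3.4 Consistency Analysis

Let $L=0$. Given $n$ independent unlabeled examples, let $F_n$ be $F$ with $P$ replaced by the empirical distribution. Given estimated class information $\widehat F$ and a compact parameter set $\mathcal K$, take
$$\widehat\Theta\in\arg\min_{\Theta'\in\mathcal K}\|F_n(\Theta')-\widehat F\|_\infty .\tag{2}$$

THEOREM 5. *Suppose that $(0,M)$ satisfies a sufficient condition of Theorem 3 or 4. For almost every $\Theta$ and every compact $\mathcal K\ni\Theta$, there is $C=C(P,\Theta,\mathcal K)$ such that, with probability at least $1-\delta$,*
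$$\min_{A\in G}\|\widehat\Theta-A\Theta\|\le C\left(\|\widehat F-F(\Theta)\|_\infty+\sqrt{\frac{d+\ln(1/\delta)}n}\right).$$

Appendix E gives the proof.

### 3.5 Implementation Issues

**Breaking Symmetry** If $G$ is finite, labeling one of the classes in Theorem 3 removes the ambiguity, since almost every parameter is fixed only by the identity.

**Limitations** Problem (2) is not convex, and we give no polynomial time algorithm for it. We also do not bound $C$, which can be large when $P$ is nearly symmetric or the slopes are small. Assumption **C2** excludes discrete features. The results describe what class information determines, and we report no experiments.

## 4. CONCLUSIONS

For conditionally independent logistic classes, auxiliary labels can be replaced by additional unlabeled classes. Under the strong density assumption, linearly many classes suffice and only the symmetries of the data remain unresolved. Typically, two unlabeled classes replace one labeled class. It remains open whether $2d+2$ classes suffice for every distribution, and whether the classifiers can be computed efficiently.

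## APPENDIX

Since $X$ is bounded, $k$ and all the maps $\theta\mapsto\langle s_\theta,u\rangle$, $u\in L^2(P)$, are real analytic. *Generic* means outside the zero set of a nonzero analytic function. Generic points form an open set of full measure, and an analytic matrix has maximal rank generically. We write $\nabla_1k$ for the gradient in the first argument, and
$$\Phi(\theta)=\mathrm E\ln(1+e^{\theta\cdot Z}),\qquad \mu=\nabla\Phi=\mathrm E[s_\theta Z],\qquad H=\nabla^2\Phi\succ0 .$$
In particular, $\mu$ is injective. Positive constants $c,C$ may change from line to line.

### A. PROOF OF THEOREM 1

LEMMA 1. *Let $U\subset\mathbb R^D$ be nonempty and open.*

*(a) The functions $s_\eta$, $\eta\in U$, span a dense subspace of $L^2(P)$.*

*(b) For each $\theta$, the vectors $\nabla_1k(\theta,\eta)$, $\eta\in U$, span $\mathbb R^D$. For generic $(\theta,\eta_1,\dots,\eta_d)$, the vectors $\nabla p(\theta),\nabla_1k(\theta,\eta_1),\dots,\nabla_1k(\theta,\eta_d)$ form a basis.*

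*(c) If $A$ is invertible, $Ae_0=e_0$, and $\mathrm E(Av\cdot Z)_+=\mathrm E(v\cdot Z)_+$ for all $v$, then $A\in G$.*

PROOF. (a) If $u$ is orthogonal to these functions, it is orthogonal to every $s_\eta$ by analyticity. Scaling $\eta$ to infinity shows that the signed measure $uP$ vanishes on halfspaces. The Cramér–Wold theorem gives $u=0$.

(b) If $v$ is orthogonal to these vectors, then $\sigma'(\theta\cdot Z)\,v\cdot Z=0$ by (a), so $v=0$. The nonzero vector $\nabla p(\theta)$ can thus be completed to a basis, and the determinant is analytic.

(c) This is the uniqueness property of lift zonoids [12]. Replace $v$ by $v-te_0$ and differentiate in $t$. Then $Av\cdot Z$ and $v\cdot Z$ have the same law for every $v$, and Cramér–Wold applies. □

**Step 1: extending $\phi_1$.** Let $\mathcal T\subset L^2(P)\times L^2(P)$ be the linear span of $(1,1)$ and the pairs $(s_\eta,s_{\phi_2(\eta)})$, $\eta\in U_2$. Write $g\sim g'$ if
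$$\langle g,u\rangle=\langle g',u'\rangle\quad\text{for all }(u,u')\in\mathcal T .$$
This relation is closed, and every constant is related to itself. Both projections of $\mathcal T$ are dense by Lemma 1(a), so each of $g,g'$ determines the other. Hence $s_\theta\sim s_{\phi(\theta)}$ defines an injective partial map $\phi$ that extends $\phi_1$.

Let $\Omega$ be the set of points near which $\phi$ is defined and is an analytic diffeomorphism. It is open and nonempty, and we show that it is closed. Let $\theta_n\in\Omega$ tend to $\theta^*$, and put $\theta_n'=\phi(\theta_n)$.

Suppose first that a subsequence of $\theta_n'$ converges to some $\theta'$. Choose $(u_j,u_j')\in\mathcal T$, $j\le D$, so that the maps $y=(\langle s_\cdot,u_j\rangle)_j$ and $y'=(\langle s_\cdot,u_j'\rangle)_j$ have invertible Jacobians at $\theta^*$ and $\theta'$ respectively. This is possible because each determinant is a nonzero polynomial function on $\mathcal T^D$.

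On a small ball around $\theta^*$, the analytic diffeomorphism $y'^{-1}\circ y$ agrees with $\phi$ near some $\theta_n$. By analyticity it satisfies the relations defining $\phi$ on the whole ball. Thus $\theta^*\in\Omega$.

**Step 2: excluding $|\theta'_n|\to\infty$.** Suppose this happens, and pass to a subsequence on which $\theta_n'/|\theta_n'|$ converges. The limit has nonzero slope, since $p(\theta_n')\to p(\theta^*)\in(0,1)$. So $\theta_n'=R_n(-t_n,\omega_n)$ with $R_n\to\infty$, $|\omega_n|=1$ and $(t_n,\omega_n)\to(t^*,\omega)$.

Put $h_t(x)=\mathbf 1[\omega\cdot x>t]$. Then $s_{\theta^*}\sim h_{t^*}$. The slope of $\theta^*$ is nonzero, since otherwise $h_{t^*}$ would be a constant in $(0,1)$.

The distinct first and second partial derivatives of $s_\theta$ at $\theta^*$ are linearly independent in $L^2(P)$. Indeed, $\sigma''(t)=-\sigma'(t)\tanh(t/2)$, so a dependence reads
$$\ell(z)=\tanh(\theta^*\cdot z/2)\,q(z)$$
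for a linear form $\ell$ and a quadratic form $q$. This holds on a set of positive volume, hence for all $x$. Since the hyperbolic tangent of a nonconstant affine function is not rational, $q=\ell=0$.

By density we can therefore choose $(u_j,u_j')\in\mathcal T$, $0\le j\le D$, with the following properties:

- $(u_1,u_1')=(1,1)$;
- $y(\theta)=(\langle s_\theta,u_j\rangle)_{j=1}^D$ is a coordinate system near $\theta^*$;
- $\langle s_\theta,u_0\rangle$ has zero gradient and identity Hessian at $\theta^*$.

Near $\theta^*$ we then have $\langle s_\theta,u_0\rangle=\Gamma(y(\theta))$. Here $\Gamma$ is analytic and strongly convex, with bounded gradient, on an open ball $\mathcal B$ centered at $y(\theta^*)$. Put $\Pi g=(\langle g,u_j'\rangle)_{j=1}^D$. For large $n$, the identity
$$\langle g,u_0'\rangle=\Gamma(\Pi g)\tag{3}$$
holds for $g=s_{\theta'}$ with $\theta'$ near $\theta'_n$.

The function $a(t)=\langle h_t,1\rangle$ is absolutely continuous, and $\|h_t-h_{t^*}\|^2=|a(t)-a(t^*)|$. Choose $t_1<t^*<t_2$ with $a(t_1)>a(t_2)$ and $\Pi h_t\in\mathcal B$ for all $t\in[t_1,t_2]$.

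Consider the parameters $\theta'=R(-t,\omega')$ with $R$ large, $t\in(t_1,t_2)$, and $\omega'$ a unit vector near $\omega$. They form a connected open set on which $\Pi s_{\theta'}\in\mathcal B$, and this set contains $\theta_n'$ for large $n$. So (3) holds throughout it. Letting $R\to\infty$ shows that (3) also holds for $g=h_t$, $t\in(t_1,t_2)$.

Pick $t_0\in(t_1,t_2)$ with $a'(t_0)<0$. Let $\xi$ be a standard logistic random variable and $\tau=t_0+\xi/R$. Then
$$g_R:=s_{R(-t_0,\omega)}=\mathrm E_\xi\,h_\tau .$$
Consequently the affine functional
$$\Lambda(g)=\langle g-g_R,u_0'\rangle-\nabla\Gamma(\Pi g_R)\cdot\Pi(g-g_R)$$
satisfies $\mathrm E\,\Lambda(h_\tau)=0$. When $\tau\in(t_1,t_2)$, strong convexity and (3) give
$$\Lambda(h_\tau)\ge c\,|\Pi(h_\tau-g_R)|^2\ge c\,(a(\tau)-\mathrm Ea(\tau))^2 .$$
The complementary event has probability $O(e^{-cR})$, and $\Lambda(h_\tau)$ is uniformly bounded. Thus $\mathrm{Var}\,a(\tau)=O(e^{-cR})$. However, Fatou's lemma, applied to two independent copies of $\xi$, gives
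$$\liminf_{R\to\infty}R^2\,\mathrm{Var}\,a(\tau)\ge a'(t_0)^2\,\mathrm{Var}\,\xi>0 .$$
This contradiction proves that $\Omega=\mathbb R^D$.

**Step 3: linearity.** The same argument for the inverse maps shows that $\phi$ is onto. So $\phi_1$, and likewise $\phi_2$, extends to an analytic diffeomorphism of $\mathbb R^D$ that fixes every $be_0$. Equation (1) holds everywhere by analyticity.

Let $A$ be the Jacobian of $\phi_2$ at $0$, so that $Ae_0=e_0$. Differentiating (1) at $\eta=0$ gives
$$A^\top\mu(\phi_1(\theta))=\mu(\theta).$$
Since $\sup_\theta v\cdot\mu(\theta)=\mathrm E(v\cdot Z)_+$ and $\phi_1$ is onto, Lemma 1(c) yields $A\in G$. It follows that $A^\top\mu(A\theta)=\mu(\theta)$, so $\phi_1=A$ by injectivity of $\mu$. Finally, $k(A\theta,\phi_2(\eta))=k(A\theta,A\eta)$ for all $\theta$, so $\phi_2=A$ by Lemma 1(a). □

### B. PROOF OF THEOREM 2

By Fubini's theorem, we may fix the labeled parameters so that the generic conditions below remain generic in $\Theta$.

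**Step 1: competitors come from local diffeomorphisms.** Let $r$ be the maximal rank of $F$. By Sard's theorem in the form [10, 3.4.3], the image of the set where the rank is below $r$ has zero $r$-dimensional Hausdorff measure.

Cover the remaining set by countably many analytic charts $N_a\times\text{ball}$, in which $F$ is the projection onto an embedded analytic $r$-manifold $N_a$. If the germs of $N_a$ and $N_b$ differ at a common point, their intersection near that point is a proper analytic subset of $N_a$. Such points therefore also have zero $r$-dimensional measure.

The preimages of these exceptional values are Lebesgue null. Hence, for almost every $\Theta$ and every $\Theta'$ with $F(\Theta')=F(\Theta)$, the charts provide a local analytic diffeomorphism $\Psi$ with
$$\Psi(\Theta)=\Theta',\qquad F\circ\Psi=F .$$

**Step 2: $\Psi$ preserves orbits.** Since $G$ is compact, it suffices to prove $\Psi(\Theta^0)\in G\Theta^0$ on a dense set. We may thus assume that $\Theta^0$ and $\Psi(\Theta^0)$ are both generic.

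The group $G$ acts freely on any list of classes containing $d$ independent slopes. Near a generic configuration with $M-1$ unlabeled classes, the local level sets of the class information are connected manifolds of dimension $\dim G$. Each orbit meets such a level set in an open and closed subset. So each local level set lies in one orbit.

Let $\theta_1,\theta_2$ vary in small balls around their values in $\Theta^0$. Hold fixed the list $\beta$ of the other $L+M-2\ge d$ classes. Write the image under $\Psi$ as $(\theta_1',\theta_2',\beta')$, with the labeled classes unchanged.

Varying $\theta_2$ preserves the class information of $(\theta_1',\beta')$, and hence moves this list within one orbit. The same holds with the indices exchanged. Therefore
$$\beta'=g(\theta_1,\theta_2)\,\beta^*,\qquad g(\theta_1,\theta_2)\in G,$$
where $\beta^*$ is the value of $\beta'$ at $\Theta^0$. The matrix $g$ is analytic, because it is determined by its action on $e_0$ and $\beta^*$.

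Apply $g^{-1}$ to the image. Now $\beta'=\beta^*$, and freeness shows that $\theta_1'=\phi_1(\theta_1)$ and $\theta_2'=\phi_2(\theta_2)$. By Lemma 1(b), the prior of $\theta_i$ and its co-occurrences with $\beta$ form an immersion. This immersion factors through $\phi_i$, so $\phi_i$ is a local diffeomorphism.

Theorem 1 gives $\phi_1=\phi_2=A\in G$. For each $j$, the identity $k(A\theta_1,\beta_j^*)=k(A\theta_1,A\beta_j)$ holds on an open set of $\theta_1$. Lemma 1(a) yields $\beta^*=A\beta$, so $\Psi(\Theta^0)=A\Theta^0$. □

### C. PROOF OF THEOREM 3

By Lemma 1(b), a flex at one generic class is determined by its values at $d$ others. Thus
$$\nu(L,M+1)\le\nu(L,M)\qquad(L+M\ge d).\tag{4}$$
Write $\nu_M=\nu(0,M)$, and let $\mathfrak g$ be the Lie algebra of $G$. Freeness gives $\nu_M\ge\dim G$ for $M\ge d$. By (4) and Theorem 2, it suffices to prove $\nu_M\le\dim G$ for $M=\binom{d+2}2$ in part (a), and for $M=6d+1$ in part (b).

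**Part (a).** For $M=d+1$, the rows of the Jacobian are independent: add the classes one at a time and apply Lemma 1(b). Hence $\nu_{d+1}=\binom{d+1}2$. It remains to show that $\nu_{M+1}=\nu_M$, with $M\ge d+1$, forces $\nu_M=\dim G$.

Take a generic configuration $(\Theta,\alpha,\beta)$ of $M+2$ classes, and let $\alpha,\beta$ vary in small balls. By equality of dimensions, any flex $\dot\Theta$ of $\Theta$ extends uniquely to $\alpha$, with analytic value $v_1(\alpha)$. It likewise extends to $\beta$, with value $v_2(\beta)$.

The resulting flex of $(\theta_2,\dots,\theta_M,\alpha)$ also extends to $\beta$. Its value there is determined by $\dot\theta_2,\dots,\dot\theta_M$, and so equals $v_2(\beta)$. The local flows of $v_1,v_2$ therefore satisfy the hypotheses of Theorem 1. It follows that $v_1(\alpha)=B\alpha$ for some $B\in\mathfrak g$. Then $(\dot\theta_i-B\theta_i)\cdot\nabla_1k(\theta_i,\alpha)=0$ on an open set of $\alpha$, so $\dot\Theta=B\Theta$.

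**Part (b).** We use $D$ rare classes, $d$ nearly constant classes, $2d$ steep classes and $2d$ generic classes. An upper bound on $\nu_{6d+1}$ by the nullity of a matrix remains valid when rows are discarded, when invertible row or column operations are applied, and when we pass to a limit.

**Step 1: rare classes.** Choose affinely independent $x_1,\dots,x_D\in S$, each of which is a farthest point of $S$ from some center. Such points exist because a farthest point from a very distant center nearly maximizes a prescribed linear function, so the farthest points cannot all lie in a hyperplane. There are then vectors $n_r$ with
$$n_r\cdot(x_r-x)\ge|x-x_r|^2\qquad(x\in S).$$
Let $P_{r,R}$ be the distribution proportional to $e^{Rn_r\cdot x}P(dx)$, and let $\Sigma$ be its covariance. We claim that, as $R\to\infty$,
$$\mathrm E_{r,R}|X-x_r|^6=O(R^{-12/5}),\qquad \Sigma\succeq cR^{-2}I.\tag{5}$$

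For the first bound, **C3** gives $\mathrm Ee^{Rn_r\cdot(X-x_r)}\ge cR^{-d}$. Hence the tilted mass at distance more than $R^{-2/5}$ from $x_r$ is $O(R^de^{-R^{1/5}})$.

For the second, let $|u|=1$ and $m\in\mathbb R$. A slab of width $\varepsilon/R$ occupies volume $O(\varepsilon R^{-d})$ in a ball of radius $1/R$. So **C3** gives
$$\int_{\mathrm{Ball}(x,1/R)}(u\cdot y-m)^2P(dy)\ge cR^{-d-2}\qquad(x\in S).$$
Integrate this against $P_{r,R}(dx)$. The tilt varies by a bounded factor on each such ball, so the left side becomes at most $CR^{-d}\,\mathrm E_{r,R}(u\cdot X-m)^2$. This proves (5).

For $\dot w\in\mathbb R^d$, put
$$a=\Sigma\dot w,\qquad Q=\tfrac12\mathrm{Cov}_{r,R}\big(\dot w\cdot X,\,(X-x_r)(X-x_r)^\top\big).$$
By (5), $\mathrm{Var}_{r,R}(\dot w\cdot X)=a^\top\Sigma^{-1}a\le CR^2|a|^2$. For any fixed smooth $g$, Taylor's theorem and Cauchy–Schwarz now give
$$\mathrm{Cov}_{r,R}(\dot w\cdot X,g)=a\cdot\nabla g(x_r)+\mathrm{tr}\big(Q\nabla^2g(x_r)\big)+O(R^{-1/5}|a|).\tag{6}$$
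The pairs $(a,Q)$ form a $d$-dimensional space. Along a subsequence of $R$, orthonormal bases of these spaces converge to a basis of a space $\mathcal E_r$. Put $\mathcal E=\bigoplus_r\mathcal E_r$.

Let $\Xi$ be any list of $5d$ classes, and add the classes $\eta_r=(b,Rn_r)$. Discard the co-occurrences among the $\eta_r$. Replace their other measurements by $\ln p(\eta_r)$ and $k(\theta,\eta_r)/p(\eta_r)$, $\theta\in\Xi$. As $b\to-\infty$, the row for $\ln p(\eta_r)$ determines the intercept velocity of $\eta_r$, and the other rows become
$$\mathrm E_{r,R}[\sigma'(\theta\cdot Z)\,\dot\theta\cdot Z]+\mathrm{Cov}_{r,R}(\dot w_r\cdot X,s_\theta)=0 .$$

Let $R\to\infty$, using (6) and the convergent bases. Write $z_r=(1,x_r)$, and let $(z_r^*)$ be the dual basis. The limiting rows say that $\dot\theta=v_e(\theta)$, where $e=(a_r,Q_r)_r\in\mathcal E$ and, with $w$ the slope of $\theta$,
$$v_e(\theta)=B\theta+\sum_r\tanh\!\Big(\frac{\theta\cdot z_r}2\Big)(w^\top Q_rw)\,z_r^*,\qquad B\theta=-\sum_r(a_r\cdot w)\,z_r^* .$$
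Note that $Be_0=0$ and that $B$ determines the $a_r$. We have shown that, for every $\Xi$,
$$\nu_{6d+1}\le\dim\{e\in\mathcal E: v_e\text{ restricts to a flex of }\Xi\}.$$

**Step 2: nearly constant classes.** Let $\Xi$ contain $\varepsilon e_1,\dots,\varepsilon e_d$, and let $\theta$ be one of its other $4d$ classes. The row for a pair $(\theta,\eta)$ is
$$v_e(\theta)\cdot\nabla_1k(\theta,\eta)+v_e(\eta)\cdot\nabla_1k(\eta,\theta).$$
At $\eta=0$ this is half the prior row of $\theta$. Subtract that value from the row at $\eta=\varepsilon e_j$, divide by $\varepsilon$, and let $\varepsilon\to0$. The Jacobian of $v_e$ at $0$ is $B$, so these rows and the prior row together become
$$H(\theta)v_e(\theta)+B^\top\mu(\theta)=0 .\tag{7}$$
Thus $\nu_{6d+1}$ is at most the dimension of the set of $e$ satisfying (7) at any $4d$ chosen points.

**Step 3: steep classes.** Choose unit vectors $\omega_1,\dots,\omega_d$ such that, for each $r$ and each $(a,Q)\in\mathcal E_r$, the equations $\omega_i^\top Q\omega_i=0$ force $Q=0$. Successive generic choices do this, since $\dim\mathcal E_r=d$.

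Fix $\omega=\omega_i$ and take $\theta=R(-t,\omega)$. By Lebesgue's differentiation theorem, for almost every $t$,
$$RH(\theta)\to H_t=\int_{\omega\cdot x=t}zz^\top\rho(x)\,dx .$$
For a set of $t$ of positive measure, the kernel of $H_t$ is exactly the span of $(-t,\omega)$. Take such a $t$, different from every $\omega\cdot x_r$. Dividing (7) by $R$ and passing to the limit gives
$$H_t\sum_r\mathrm{sgn}(\omega\cdot x_r-t)(\omega^\top Q_r\omega)\,z_r^*=0 .$$
Hence the vector $(\omega^\top Q_r\omega)_r$ is a multiple of $(|\omega\cdot x_r-t|)_r$.

The numbers $\omega\cdot x_r$ are not all equal, so two suitable values of $t$ give nonproportional vectors. Together they force $\omega^\top Q_r\omega=0$ for all $r$. Therefore $2d$ steep classes force every $Q_r$ to vanish.

**Step 4: generic classes.** Now $v_e(\theta)=B\theta$, and (7) reads $\nabla\psi_B(\theta)=0$, where
$$\psi_B(\theta)=\mu(\theta)\cdot B\theta .$$
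By Lemma 2 below, the last $2d$ points force $\psi_B\equiv0$. Then $\Phi(e^{tB}\theta)=\Phi(\theta)$ for all $t$ and $\theta$. Scaling $\theta$ to infinity and applying Lemma 1(c) gives $e^{tB}\in G$. Hence $B\in\mathfrak g$, and $\nu_{6d+1}\le\dim G$. □

LEMMA 2. *Let $V=\{\psi_B:Be_0=0\}$. For generic $\theta_1,\dots,\theta_{2d}$, the only $\psi\in V$ whose gradient vanishes at all these points is $\psi=0$.*

PROOF. We first show that if $W\subset V$ is a nonzero subspace on which $\psi\mapsto\nabla\psi(\theta)$ has generic rank $\delta$, then
$$\dim W\le D\delta .\tag{8}$$
The evaluation map $\mathbb R^D\to W^*$ has maximal rank $\delta$. It vanishes at $0$ but not identically. Choose $\theta_0$ at which its rank is $\delta$ and its radial derivative is nonzero. Choose a $\delta$-dimensional linear subspace $N\ni\theta_0$ complementary to the kernel of its Jacobian at $\theta_0$.

By the constant rank theorem, a function in $W$ that vanishes on $N$ vanishes near $\theta_0$, and hence everywhere. But $\psi_B|_N$ depends only on $B|_N$, which has $D\delta$ entries. This proves (8).

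We combine (8) with the stationarity argument of [6], which goes back to Ådlandsvik and Nenashev. Let $T_\theta\subset V^*$ be the span of the functionals $\psi\mapsto\partial_i\psi(\theta)$. For a list $\Theta$, let $T(\Theta)$ be the sum of the corresponding spaces. Let $\delta_j$ be the increase in $\dim T(\Theta)$ caused by the $j$th generic point. This sequence is nonincreasing, and $\delta_D\le d$ because $\dim V\le Dd$.

Suppose that $\delta_{j+1}=\delta_j>0$ for some $j\ge D$. For a generic point $\theta$ and a generic list $\Theta$ of length $j-1$, adding one more generic point to $\Theta$ leaves $T_\theta\cap T(\Theta)$ unchanged. Exchanging the points one at a time shows that, for almost every $\theta$, this intersection equals a fixed space $K_\theta$ for almost every $\Theta$.

Let $K$ be the span of these spaces. Finitely many of them span $K$, so $K\subset T(\Theta)$ for almost every $\Theta$. Hence $T_\theta\cap K=K_\theta$, and the annihilator $W$ of $K$ has generic rank $\delta_j$.

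Among $j+1$ generic points, each $T_{\theta_i}$ has dimension $\delta_j$ modulo the sum of the others, and that sum contains $K$. Thus
$$\dim W=\dim(V^*/K)\ge(j+1)\delta_j>D\delta_j,$$
contrary to (8).

So from index $D$ onward the sequence decreases strictly until it reaches zero, and $\delta_{2d+1}=0$. A function whose gradient vanishes at $2d$ generic points therefore has zero gradient everywhere. It also vanishes at $0$. □

### D. PROOF OF THEOREM 4

We perturb $P$ to $(1+tg)P$, with $g$ bounded and of mean zero. If $1,f_1,\dots,f_m$ are linearly independent analytic functions, then $g$ can be chosen to give the numbers $\langle g,f_i\rangle$ any prescribed values. We impose finitely many open and dense conditions on $P$.

**Trivial symmetry.** Let $\tilde X$ be $X$ after centering and whitening. Require that $\mathrm E[|\tilde X|^2\tilde X\tilde X^\top]$ have simple eigenvalues, and that $\mathrm E[|\tilde X|^2\tilde X]$ be orthogonal to none of its eigenvectors. This condition is open. It is dense because these moments can be perturbed freely with the first two moments fixed. A symmetry acts orthogonally on $\tilde X$, commutes with the matrix, and fixes the vector. Hence $G=\{I\}$.

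**Full rank.** For each $0\le L\le d$, put $q=d-L$ and $M=2q+1$. The Jacobian $J(P)$ of $F$ is then square and linear in $P$. Fix $L+M$ classes whose slopes are linearly independent over $\mathbb Q$, and require that $\det J(P)\ne0$ at this configuration. This condition is open.

To prove density, write $s_i$ for the prediction function of class $i$. The entries that are not structurally zero are the integrals of
$$z_a\,s_i(1-s_i)\quad\text{and}\quad z_a\,s_i(1-s_i)s_j,$$
where $i$ is unlabeled, $j\ne i$, and $z_a$ is a coordinate of $z$. Exponentials with distinct linear exponents are linearly independent over polynomials. Hence the $s_i$ are algebraically independent over the rational functions of $x$. Considering the monomials $s_i^2$ and $s_i^2s_j$ shows that the displayed functions and $1$ are linearly independent. The corresponding entries of $J(gP)$ can thus be prescribed freely.

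Assign to the unlabeled class $i$ its prior, its $L$ pairs with labeled classes, and its pairs with $i+1,\dots,i+q$ modulo $M$. Every row is assigned once, and every class receives $D$ rows. We can therefore make $J(gP)$ a permutation matrix. Then $\det(J(P)+tJ(gP))$ is a nonzero polynomial in $t$, which proves density.

**Sufficiency.** Let $P$ satisfy these conditions. Adding labeled classes cannot increase $\nu$. Together with (4), this gives $\nu(L,M-1)=0$ whenever $M\ge2$ and $2L+M\ge2d+2$. These inequalities also imply $L+M\ge d+2$, so Theorem 2 applies.

**Necessity.** If $2L+M\le2d$, then $F$ has fewer than $DM$ components, and its generic level sets have positive dimension.

It remains to treat $2L+M=2d+1$, where $M=2q+1$ and $q=d-L\ge1$. After an affine change of features, $X$ is centered and whitened. Parametrize a class by its prior $\pi$ and a vector $u$, with slope $\varepsilon u/(\pi(1-\pi))$. Then $s_\theta=\pi+\varepsilon u\cdot x+O(\varepsilon^2)$, so
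$$\varepsilon^{-2}\big(k(\theta,\theta')-\pi\pi'\big)\to u\cdot u'$$
locally uniformly as $\varepsilon\to0$. With the priors and the labeled vectors fixed, these quantities define a map $C_\varepsilon:\mathbb R^{dM}\to\mathbb R^{dM}$. Its limit $C_0$ lists inner products.

At a generic point $U=(u_1,\dots,u_M)$, the level set of $C_0$ is bounded, by the argument of [1]. The labeled vectors determine each $u_i$ up to a component $v_i$ in a $q$-dimensional space, and the products $v_i\cdot v_j$, $i\ne j$, are known. For a given $i$, split the other indices into two sets $I,I'$ of size $q$. The minor of the Gram matrix on $(I\cup\{i\})\times(I'\cup\{i\})$ vanishes, while its known block on $I\times I'$ is invertible. This determines $|v_i|^2$.

Take a ball centered at $0$ that contains this level set in its interior. The map $C_0$ is invariant under negating all the $v_i$, and the fixed points of this involution have a null image. Almost every value near $C_0(U)$ is therefore regular, with an even number of preimages in the ball. So the Brouwer degree at $C_0(U)$ is even.

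For small fixed $\varepsilon$, the degree of $C_\varepsilon$ at $C_\varepsilon(U)$ is the same. It is unchanged by small variations of $U$, the priors and the labeled vectors. At generic points of this open set of configurations the Jacobian is invertible, so $U$ contributes $\pm1$ to the degree. A second preimage must exist. Since $G=\{I\}$, identifiability fails on a set of positive measure. □

### E. PROOF OF THEOREM 5

For almost every $\Theta$, the level set of $F$ is $G\Theta$, and the flexes are exactly the tangent vectors of this orbit. Use a $G$-invariant Euclidean norm. We claim that
$$\mathrm{dist}(\Theta',G\Theta)\le C\,\|F(\Theta')-F(\Theta)\|_\infty\qquad(\Theta'\in\mathcal K).\tag{9}$$

Otherwise there is a bounded sequence $\Theta_j\notin G\Theta$ with $\|F(\Theta_j)-F(\Theta)\|_\infty=o(\mathrm{dist}(\Theta_j,G\Theta))$. After applying elements of $G$, we may assume that $\Theta$ is a nearest point of the orbit to each $\Theta_j$. Every limit point lies in the orbit, so $\Theta_j\to\Theta$. A subsequence of $(\Theta_j-\Theta)/\|\Theta_j-\Theta\|$ then converges to a unit flex orthogonal to the orbit, which is impossible.

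As in Appendix A, $s_\theta$ is an average of indicators of halfspaces. Hence $s_\theta s_\eta$ is an average of indicators of intersections of two halfspaces, a family of VC dimension $O(d)$. The uniform deviation bound for VC classes [19] gives, with probability at least $1-\delta$,
$$\Delta:=\sup_{\Theta'}\|F_n(\Theta')-F(\Theta')\|_\infty\le C\sqrt{\frac{d+\ln(1/\delta)}n}.$$
By (2), $\|F(\widehat\Theta)-F(\Theta)\|_\infty\le2\Delta+2\|\widehat F-F(\Theta)\|_\infty$. Substituting this into (9) proves the theorem. □
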